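# The Price of Symmetry in Markov Decision Processes and its Implications for Planning with Signed Quotients

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies symmetric policies in Markov decision processes (MDPs) whose dynamics need not be symmetric. Zinkevich and Balch proved that symmetric rewards and symmetric transitions yield a symmetric optimal policy. We remove the hypothesis on the transitions. The *price of symmetry* is the worst loss, over bounded symmetric rewards, of the best symmetric policy. We determine it up to factors depending only on the discount, even for continuous states and actions. One explicit model on the equivalence classes attains it, up to such a factor, for all these rewards at once. The model has signed transition weights, and the signs are necessary: the price can be $O(2^{-n})$ while every ordinary MDP on the classes with the same discount loses $\Omega(1/n)$. With finitely many classes and actions, the model can be learned and solved at a cost independent of the number of states.

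## 1. Introduction and Background

In this paper, we ask how much an agent loses by treating equivalent states alike, and which small model it should plan with.

The main theorem of Zinkevich and Balch (2001, Theorem 2) concerns a finite MDP with symmetric rewards and transitions. It concludes that the optimal value function, the $Q$ function, the optimal actions and some optimal policy are symmetric. The same kind of hypothesis underlies MDP homomorphisms (Ravindran & Barto, 2001), bisimulation (Givan et al., 2003) and continuous homomorphisms (Panangaden et al., 2024). Ravindran and Barto (2004) and Taylor et al. (2008) bound the loss when it holds approximately. These results give sufficient conditions, and their bounds can be large when symmetric policies lose nothing.

Weaker requirements have also been studied. Li et al. (2006) and Rakelly et al. (2021) consider abstractions which preserve only optimal policies. Cao and Zhou (2024) preserve differences of $Q$ values, and note that planning in the aggregated MDP can then fail. Batra (2026) studies when two transition functions on the same states have the same optimal actions for all rewards. Liu and Li (2026) relate MDPs of equal size by linear maps.

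We prove a bound in both directions, with no dependence on the number of states, actions or classes. We then show that planning in an ordinary MDP on the classes cannot attain it, however the transition probabilities are chosen. To our knowledge both results are new.

Several ingredients are borrowed. Our model uses the successor representation (Dayan, 1993). Linear models on representative states or features appear in Tsitsiklis and Van Roy (1996) and Lehnert and Littman (2020). Signed models of uncontrolled processes appear in Jaeger (2000). Our counterexample uses potential-based shaping (Ng et al., 1999). Our lower bounds move a parameter until the best decision switches, as do Richens and Everitt (2024).

## 2. Markov Decision Processes

This section fixes notation. All measurability and continuity conditions are automatic for finite MDPs.

**Definition 1** *An **MDP** is a tuple $(\mathcal S,\mathcal A,T,R)$. Here $\mathcal S$ is a standard Borel space and $\mathcal A$ is a compact metric space. The transition function $T$ is a Borel probability kernel, with $T(s,a,E)$ continuous in $a$ for each Borel set $E$. The reward $R(s,a)$ is bounded, Borel, and upper semicontinuous in $a$. A **policy** is a Borel map $\tau:\mathcal S\to\mathcal A$.*

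Fix a discount $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. Let $\mathcal F(X)$ denote the bounded Borel functions on $X$, with the supremum norm. For $f\in\mathcal F(\mathcal S)$ write

$$Tf(s,a)=\int f(s')\,T(s,a,ds'),\qquad P_\tau f(s)=Tf(s,\tau(s)),\qquad Bf(s,a)=f(s)-\gamma Tf(s,a).$$

The value of $\tau$ is $V_\tau=(I-\gamma P_\tau)^{-1}R(\cdot,\tau(\cdot))$. Hence, for every $f$,

$$V_\tau-f=(I-\gamma P_\tau)^{-1}(R-Bf)(\cdot,\tau(\cdot)).\tag{1}$$

Put $V^*=\sup_\tau V_\tau$ and $Q=R+\gamma TV^*$. An action $a$ is **optimal** at $s$ if $Q(s,a)=V^*(s)$.

**Theorem 1** *(see Himmelberg et al., 1976) If $h(s,a)$ is bounded, Borel, and upper semicontinuous in $a$, then $\max_a h(s,a)$ is Borel and is attained by a Borel choice of $a$. Consequently $V^*$ is the unique solution in $\mathcal F(\mathcal S)$ of $\max_a(R-BV^*)=0$, and a policy is optimal exactly when it always takes optimal actions.*

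## 3. The Price of Symmetry in MDPs

Consider a conveyor belt holding $n\ge2$ bits. At each step the front bit drops off and the agent appends a bit $a$. Rewards depend on the front bit and on $a$. Call two states equivalent if their front bits agree.

The transitions are far from symmetric, since equivalent states can move with certainty to different classes. So are the values: if the reward is the front bit and $\gamma=1/2$, then $V^*$ takes $2^n$ values. Yet we will see that an agent who looks only at the front bit can always act optimally.

**Definition 2** *(after Zinkevich & Balch, 2001) A **symmetry** consists of equivalence relations on $\mathcal S$ and on $\mathcal S\times\mathcal A$, both written $\sim$, such that:*

1. *if $(s,a)\sim(s',a')$, then $s\sim s'$;*
2. *if $s\sim s'$ and $a\in\mathcal A$, then $(s,a)\sim(s',a')$ for some $a'$.*

*We require the relation on pairs to be Borel, and each of its classes to meet each set $\{s\}\times\mathcal A$ in a closed set. We also require a Borel map $\rho$ sending every state to a fixed representative of its class. The set of representatives is $Z$.*

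A function is **symmetric** if it is constant on classes. A policy $\tau$ is **symmetric** if $s\sim s'$ implies $(s,\tau(s))\sim(s',\tau(s'))$. A **lift** of a Borel rule $\alpha:Z\to\mathcal A$ is a policy $\tau$ with $(s,\tau(s))\sim(\rho(s),\alpha(\rho(s)))$ for all $s$. Lifts are symmetric, and they exist by Theorem 1 applied to the indicator of this condition.

**Definition 3** *Two policies are **equivalent** if they take equivalent actions in every state. The **loss** of a symmetric policy is the supremum of $\|V^*-V_\tau\|$ over policies $\tau$ equivalent to it. The **price of symmetry** of $T$ is*

$$L=\sup_{R\text{ symmetric},\ \|R\|\le1}\ \ \inf_{\tau\text{ symmetric}}\ \operatorname{loss}(\tau).$$

Thus an agent receives no credit for distinguishing actions declared equivalent. If no state has two distinct equivalent actions, the loss is simply $\|V^*-V_\tau\|$. When $\|R\|\le1$, no loss exceeds $2H$.

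An ordinary transition function $\bar T$ on $Z$ enters Bellman's equation through the operator $Kw(z,a)=w(z)-\gamma\bar Tw(z,a)$. We allow more general operators.

**Definition 4** *A **signed quotient** is a bounded linear map $K:\mathcal F(Z)\to\mathcal F(Z\times\mathcal A)$ such that each $Kw$ is continuous in $a$. If $Z$ is infinite, we also require $w\mapsto Kw(\cdot,\alpha(\cdot))$ to map onto $\mathcal F(Z)$ for some Borel rule $\alpha$. The quotient has **error at most $\varepsilon$** if there is a linear map $\Lambda:\mathcal F(Z)\to\mathcal F(\mathcal S)$ such that, for all $w$,*

$$\|\Lambda w\|\ge\|w\|\qquad\text{and}\qquad|B\Lambda w(x)-Kw(z,a)|\le\varepsilon\|w\|\quad\text{whenever }x\sim(z,a),\ z\in Z.$$

The resulting Bellman operator need be neither monotone nor contracting. Nevertheless, each part of the theorem of Zinkevich and Balch has a counterpart.

**Theorem 2** *Let $K$ be a signed quotient with error at most $\varepsilon\le1/(2H)$, and let $R$ be symmetric with $\|R\|\le1$. Then the equation*

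$$\max_a\,(R-Kw)(z,a)=0\qquad(z\in Z)\tag{2}$$

*has a unique solution $w\in\mathcal F(Z)$, and*

a. *$\|V^*-\Lambda w\|\le2H^2\varepsilon$;*

b. *on the class of $(z,a)$, the function $Q-V^*$ is within $6H^2\varepsilon$ of $(R-Kw)(z,a)$;*

c. *$Q\ge V^*-12H^2\varepsilon$ at every pair equivalent to an optimal pair;*

d. *every lift of a Borel rule attaining the maximum in (2) has loss at most $4H^2\varepsilon$.*

Take $\Lambda w=w\circ\rho$, and let $\bar T(z,a,\cdot)$ be the law of the next class. Symmetric transitions then give $\varepsilon=0$, which recovers the original theorem. Approximately symmetric transitions give the bound of order $H^2\varepsilon$ of Ravindran and Barto (2004).

Our main result is that a good signed quotient exists *whenever* good symmetric policies exist.

**Definition 5** *Fix any symmetric policy $\sigma$. For $w\in\mathcal F(Z)$ put*

$$Nw=(I-\gamma P_\sigma)^{-1}(w\circ\rho),\qquad Dw(s,a)=\gamma TNw(s,a)-\gamma TNw(s,\sigma(s)).$$

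*The **defect** of $T$ is*

$$\delta=\sup\{|Dw(x)-Dw(x')|:\ x\sim x',\ \|w\|\le1\}.$$

*The **canonical quotient** is $Kw(z,a)=2(w(z)-Dw(z,a))$.*

In words, $D$ records how one departure from $\sigma$ changes the discounted number of visits to each class. For a finite MDP, $\delta$ can be computed with one matrix inversion.

The canonical quotient has a concrete description. Start from the pair $x$ and then follow $\sigma$, stopping with probability $1-\gamma$ after each transition. Let $p_x$ be the law of the final class, so that

$$Dw(s,a)=\gamma H\,(p_{s,a}-p_{s,\sigma(s)})w.$$

With $v=2Hw$, equation (2) becomes $v=\max_a(R+\gamma\bar Tv)$ for the weights

$$\bar T(z,a,\cdot)=e_z+p_{z,a}-p_{z,\sigma(z)},\tag{3}$$

where $e_z$ is the point mass at $z$. These weights sum to one but may be negative.

**Theorem 3** *For every transition function, symmetry and symmetric policy $\sigma$:*

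a. *the price of symmetry satisfies*
$$\frac{\delta}{18H}\ \le\ L\ \le\ 8H^2\delta;$$

b. *the canonical quotient has error at most $2\delta$. If $\delta\le1/(4H)$, then for every symmetric $R$ with $\|R\|\le1$ it yields a policy with loss at most $8H^2\delta\le144H^3L$. If $\delta>1/(4H)$, every symmetric policy meets this bound;*

c. *neither power of $H$ in part a can be improved;*

d. *the following are equivalent: $\delta=0$; for every symmetric reward, the optimal pairs form a union of classes; every symmetric reward has a symmetric policy with loss zero.*

On the conveyor belt, $\sigma\equiv0$ gives $Dw(s,a)=\gamma^n(w(a)-w(0))$, with classes named by their front bit. So $\delta=0$, and two classes suffice.

One might hope to replace (3) by well-chosen probabilities. This can be exponentially worse.

**Theorem 4** *Let $\gamma\in(0,1)$, $b=\lceil8H/\gamma^2\rceil$ and $n\ge2$. There are a finite state space, a transition function with $2b$ actions, and a symmetry which identifies only equal actions, such that:*

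a. *$L\le8H^22^{-n}$;*

b. *for every ordinary transition function $\bar T$ on $Z$, there is a symmetric $R$ with $\|R\|\le1$ for which the lift of every optimal policy of $(Z,\mathcal A,\bar T,R)$, at discount $\gamma$, has loss at least $\gamma^2/(256Hbn)$.*

Hence ordinary quotients admit no guarantee of the form $C(\gamma)L^\theta$ with $\theta>0$, while signed quotients achieve $\theta=1$. The Appendix proves Theorems 2–4.

## 4. Accelerating Learning

The weights (3) can be estimated from rollouts which start at the representatives. No assumption on $L$ is needed, and the reward may be supplied afterwards.

**Theorem 5** *Suppose $m=|Z|$ and $|\mathcal A|$ are finite, and let $\eta,\kappa\in(0,1)$. From each pair in $Z\times\mathcal A$, take*

$$k=O\!\left(H^6\eta^{-2}\,(m+\log(m|\mathcal A|/\kappa))\right)$$

*independent rollouts of mean length $H$. With probability at least $1-\kappa$, the following holds for all symmetric $R$ with $\|R\|\le1$. A rule whose lifts have loss at most $144H^3L+\eta$ can be computed from these samples with a number of real operations polynomial in $m,|\mathcal A|,H$ and $1/\eta$.*

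Because the signed model need not be a contraction, the algorithm in the Appendix uses damped Newton steps in place of value iteration.

## 5. Implications for Multiagent Learning

### 5.1 Teams with Unequal Agents

Let $\mathcal S\subseteq(\mathcal S_{agent})^n$ be finite and closed under permutations, and let $\mathcal A=(\mathcal A_{agent})^n$ be finite. Call states, or state-action pairs, equivalent when they differ by a permutation of the agents. A policy is **homogeneous** if it commutes with permutations. Zinkevich and Balch (2001, Theorem 3) show that identical agents in distinct states have a homogeneous optimal policy. We can now treat agents with different dynamics.

**Theorem 6** *Suppose the coordinates of every $s\in\mathcal S$ are distinct, and let $T$ be arbitrary. Over permutation-invariant rewards with $\|R\|\le1$, the worst loss of the best homogeneous policy lies between $\delta/(18H)$ and $8H^2\delta$. All these rewards have homogeneous optimal policies if and only if $\delta=0$.*

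Proof: Exactly one permutation carries a state to a given equivalent state. So symmetric policies are exactly the homogeneous ones, and no state has two distinct equivalent actions. Apply Theorem 3. ∎

### 5.2 An Example

Suppose $T(s,a,\cdot)=\frac12T_0(s,\cdot)+\frac12T_1(\nu(a),\cdot)$, where $\nu(a)$ counts how many agents take each action. The drift $T_0$ and the response $T_1$ may treat every agent differently. The drift cancels between the two terms defining $D$, and $\nu$ is permutation invariant. Thus $\delta=0$, and one shared policy is optimal for this team.

## 6. Conclusions and Future Work

The price of symmetry is governed by whether equivalent departures from one fixed policy have the same effect on discounted visits to the classes. A signed model built from these effects attains the price within a factor $144H^3$. Ordinary MDPs on the classes can be exponentially worse.

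Several questions remain. Each inequality in Theorem 3.a has the right order, but we have not shown that the combined factor $H^3$ is necessary. We do not claim that the sample bound in Theorem 5 is optimal. Finally, we do not know whether the $1/n$ in Theorem 4 can be replaced by a constant.

## Appendix

We first prove an estimate which takes the place of contraction. It leads to Theorem 2 through the method of continuity (Gilbarg & Trudinger, 1983). For finite MDPs, equation (2) is a generalized linear complementarity problem in the sense of Cottle and Dantzig (1970).

In both lemmas, $K$ and $R$ satisfy the hypotheses of Theorem 2.

**Lemma 1** *Let $r\ge0$. If $\min_aKu(z,a)\le r$ and $\max_aKu(z,a)\ge-r$ for all $z$, then $\|u\|\le2Hr$.*

Proof: Let $f=\Lambda u$. By Definitions 2 and 4, each state $s$ has an action $a$ with $Bf(s,a)\le r+\varepsilon\|u\|$. Hence $\sup f\le r+\varepsilon\|u\|+\gamma\sup f$. The same holds for $-f$. Therefore

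$$\|u\|\le\|f\|\le H(r+\varepsilon\|u\|)\le Hr+\|u\|/2.\qquad∎$$

Let $\alpha$ be the rule in Definition 4, or any rule if $Z$ is finite. For $t\in[0,1]$ define

$$\Phi_t(w)(z)=(1-t)(R-Kw)(z,\alpha(z))+t\max_a(R-Kw)(z,a).$$

By Theorem 1, $\Phi_t$ maps $\mathcal F(Z)$ into itself. At each $z$, the difference $\Phi_t(w')-\Phi_t(w)$ lies between the minimum and maximum over $a$ of $K(w-w')(z,a)$. So Lemma 1 gives

$$\|w-w'\|\le2H\|\Phi_t(w)-\Phi_t(w')\|.\tag{4}$$

**Lemma 2** *Suppose $\|\Phi_1(w)\|\le\xi$, and put $r=2\xi+2H\varepsilon$. If $\tau$ is any lift of a Borel rule maximizing $R-Kw$, then*

$$\Lambda w-Hr\le V_\tau\le V^*\le\Lambda w+Hr.$$

*In particular, the loss of $\tau$ is at most $4H\xi+4H^2\varepsilon$.*

Proof: Since $\|\Phi_1(0)\|\le1$, (4) gives $\|w\|\le2H(1+\xi)$. Thus $\xi+\varepsilon\|w\|\le r$. Every pair is equivalent to one in $Z\times\mathcal A$, so $R-B\Lambda w\le r$ everywhere. At the pairs played by $\tau$ we also have $R-B\Lambda w\ge-r$. Apply (1). For the loss, note that a policy equivalent to a lift is a lift of the same rule. ∎

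**Proof of Theorem 2:** By (4), each $\Phi_t$ is injective. The affine map $\Phi_0$ is onto, by assumption if $Z$ is infinite and by injectivity if $Z$ is finite.

Suppose $\Phi_t$ is onto. Then $\Phi_{t'}(w)=v$ is equivalent to

$$w=\Phi_t^{-1}\big(v-(t'-t)(\Phi_1-\Phi_0)(w)\big).$$

The right side has Lipschitz constant at most $4H\|K\|\,|t'-t|$. When this is less than one, Banach's fixed point theorem shows that $\Phi_{t'}$ is onto. Finitely many steps reach $t=1$, so (2) has a unique solution.

Lemma 2 with $\xi=0$ gives parts a and d. For part b, use $Q-V^*=R-BV^*$. The error is at most

$$2\|V^*-\Lambda w\|+\varepsilon\|w\|\le4H^2\varepsilon+2H\varepsilon\le6H^2\varepsilon.$$

Part c follows by applying part b to both pairs. ∎

**Proof of Theorem 3.a and 3.b:** Definition 5 gives

$$BNw(s,a)=w(\rho(s))-Dw(s,a),\qquad\|w\|\le2\|Nw\|,\qquad\|Dw\|\le2\gamma H\|w\|.\tag{5}$$

The canonical quotient satisfies $Kw(z,\sigma(z))=2w(z)$, so it meets the surjectivity requirement. With $\Lambda=2N$, its error is at most $2\delta$. If $\delta\le1/(4H)$, Theorem 2.d gives loss at most $8H^2\delta$. Otherwise $8H^2\delta>2H$, and the bound is trivial. It remains to prove $\delta\le18HL$.

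Take $x\sim x'$ and $\|w\|\le1$ with $d=Dw(x)-Dw(x')>0$. Note that $d\le4H$. We construct a symmetric reward of norm at most $6H$ for which every symmetric policy has loss at least $d/3$. Rescaling and taking the supremum over $d$ then finishes the proof.

Let $c$ be the class of $x$, and let $\Sigma=\{(s,a):(s,a)\sim(s,\sigma(s))\}$. Since $\sigma$ is symmetric, $\Sigma$ is a union of classes. Define

$$R_t(s,a)=w(\rho(s))+\begin{cases}0&\text{on }\Sigma,\\ t&\text{on }c\setminus\Sigma,\\ -5H&\text{elsewhere,}\end{cases}\qquad -5H\le t\le4H.$$

The set $c\setminus\Sigma$ is either $c$ or empty, and both $c$ and $\Sigma$ are Borel with closed sections. So $R_t$ is an admissible symmetric reward, with $\|R_t\|\le6H$ and $V_\sigma=Nw$.

Put $J=R_t-BV_\sigma$, $U=V^*-V_\sigma\ge0$ and $G=V^*-Q=BU-J\ge0$. Then $J\le\|U\|$ and $G\ge-J-\|U\|$. By (5), $J$ equals $Dw$ plus $0$, $t$ or $-5H$ on the three regions. In particular $J(x')=J(x)-d$, so

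$$G(x')\ge d-2\|U\|.\tag{6}$$

A symmetric policy which plays a pair equivalent to $y$ has loss at least $G(y)$, because it is equivalent to a policy playing $y$. A symmetric policy which stays in $\Sigma$ is equivalent to $\sigma$, so its loss is at least $\|U\|$.

Begin with $t=-5H$. Then $-H\le V_\sigma\le V^*\le H$. Comparing with the action $\sigma(s)$ shows that $G\ge5H-2H\ge d/3$ outside $\Sigma$. There are three cases.

1. If $\|U\|\ge d/3$, this reward suffices.
2. If $\|U\|<d/3$ and $c\subseteq\Sigma$, it also suffices. A policy staying in $\Sigma$ plays a pair equivalent to $x'$, and (6) applies.
3. Otherwise $\|U\|<d/3$ and $c\cap\Sigma=\emptyset$. The norm $\|U\|$ is continuous in $t$, and at $t=4H$ it is at least $J(x)\ge2H\ge d/3$. Choose $t$ with $\|U\|=d/3$. Policies staying in $\Sigma$ have loss at least $d/3$. So do policies which use $c$, by (6). Outside $\Sigma\cup c$ we have $G\ge3H-d/3\ge d/3$. ∎

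**Proof of Theorem 3.c:** In both examples, $s_1\sim s_2$ and all other states are absorbing singleton classes. Only equal actions are identified, and $\sigma\equiv0$.

For the upper bound, use one absorbing state $o$ and actions $0,1,2$. Action $0$ leads to $o$. Action $i\in\{1,2\}$ keeps $s_i$ in place. At the other state of the class, it leads to $o$ with probability $q=1/H$ and otherwise stays. Since $Nw(s_i)-Nw(o)=w(\rho(s_i))-w(o)$, we get $\delta=2\gamma q$. Give reward $1$ at $s_1,s_2$ and $-1$ at $o$. At one of $s_1,s_2$, any symmetric policy loses at least

$$2\Big(H-\frac1{1-\gamma(1-q)}\Big)=\frac{H^2\delta}{1+\gamma qH}\ge\frac{H^2\delta}2.$$

For the lower bound, use absorbing states $o_0,o_1$ and actions $0,1$. Action $0$ leads from both $s_i$ to $o_0$. Action $1$ leads from $s_1$ to $o_1$, and from $s_2$ to either absorbing state with probability $1/2$. Then $\delta=\gamma H$.

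Given $R$, put $r=R(s_1,1)-R(s_1,0)$ and $\Delta=Q(s_1,1)-Q(s_1,0)$. The corresponding difference of $Q$ values at $s_2$ is $(r+\Delta)/2$. Act optimally at $s_1,o_0,o_1$, and copy the action of $s_1$ at $s_2$. This loses at most $|r|/2\le1$. Hence $L\le1=\delta/(\gamma H)$. ∎

**Proof of Theorem 3.d:** If $\delta=0$, Theorem 2.c gives the second statement. The second gives the third, by lifting the restriction to $Z$ of an optimal policy. The third gives $L=0$, and then $\delta=0$ by part a. ∎

**Construction for Theorem 4:** Let $\mathcal A=\{1,\dots,b\}\times\{0,1\}$. Call the first component of an action *visible* and the second *hidden*.

A *tree* has a transient state for each word $s\in\mathcal A^t$, $0\le t\le n$. It also has a separate absorbing state, called an *outcome*, for each $\omega\in\mathcal A^n$. Take $2b$ disjoint trees, indexed by $\mathcal A$. Add an absorbing state $o$, and a state $h$ at which action $a$ leads to the empty word of tree $a$.

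For a word $s$ of length $t$, let $\Omega(s)$ be the set of outcomes in its tree whose first $t$ visible components agree with those of $s$. Its size is $k_t=2^nb^{n-t}$. Write $s\prec\omega$ if $s$ is a prefix of $\omega$, possibly all of it, in the same tree. For $t<n$, action $a$ leads from $s$:

- to the word $sa$, with probability $1/(\gamma b)\le1/2$;
- to each $\omega\in\Omega(s)$ with $s\not\prec\omega$ and $\omega_{t+1}\ne a$, with probability $1/(2k_t)$;
- to $o$, with the remaining probability.

Words of length $n$ lead to $o$. Two words are equivalent if they lie in the same tree and have the same sequence of visible components. All other states are singleton classes. Pairs are equivalent when their states are equivalent and their actions are equal.

**Proof of Theorem 4.a:** On words of length $t$ put $u_\omega(s)=\frac{\gamma}{2k_t}\mathbf 1[s\prec\omega]$, and put $u_\omega=0$ elsewhere. Then $\sum_\omega u_\omega(s)=\gamma2^{-t-1}$. For $t<n$, the identity $k_t=bk_{t+1}$ gives

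$$B(\mathbf 1_\omega-u_\omega)(s,a)=-\gamma T(s,a,\omega)-u_\omega(s)+\frac{u_\omega(sa)}b=-\frac{\gamma}{2k_t}\mathbf 1[\omega\in\Omega(s),\ \omega_{t+1}\ne a].$$

This depends only on the class of $(s,a)$. For $t=n$ the left side is $-u_\omega(s)$. Also, $B\mathbf 1_C$ is symmetric for each class $C$ of transient states. Define

$$\Lambda_0w=w\circ\rho-\sum_\omega(w(\omega)-w(o))\,u_\omega.$$

This is the constant $w(o)$, plus a combination of the functions $\mathbf 1_C$, plus $\sum_\omega(w(\omega)-w(o))(\mathbf 1_\omega-u_\omega)$. So $B\Lambda_0w$ is a symmetric function, linear in $w$, plus a term on words of length $n$ of size at most $2^{-n}\|w\|$.

On absorbing states $\Lambda_0w=w$. Together with $\sum_\omega u_\omega\le1/2$, this gives $\|w\|\le2\|\Lambda_0w\|$. Thus twice the symmetric part is a signed quotient with error at most $\varepsilon=2^{1-n}$, using $\Lambda=2\Lambda_0$. We obtain $L\le4H^2\varepsilon$, from Theorem 2.d if $\varepsilon\le1/(2H)$ and from $L\le2H$ otherwise. ∎

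**Proof of Theorem 4.b:** Fix $\bar T$. Let $\eta$ be the supremum, over symmetric $R$ with $\|R\|\le1$, of the least loss of a lifted optimal policy of $(Z,\mathcal A,\bar T,R)$. Let $\sigma$ be a constant policy $a_0$. Bars denote operators built from $\bar T$.

*Step 1: for every transient state $s$, with $z=\rho(s)$,*

$$|Dw(s,a)-\bar Dw(z,a)|\le4H\eta\|w\|.\tag{7}$$

Both terms vanish for $a=a_0$, so let $a\ne a_0$ and $\|w\|\le1$. Use the reward $w\circ\rho$, plus $0$ for action $a_0$, plus $\lambda$ on the class of $(z,a)$, and plus $-3H$ elsewhere. Put $\lambda_0=-\bar Dw(z,a)$. For $\lambda$ near $\lambda_0$ this reward has norm at most $4H$.

In the quotient, (5) shows that $R-\bar B\bar V_\sigma$ is $0$ for action $a_0$, is $\lambda-\lambda_0$ at $(z,a)$, and is at most $-H$ elsewhere. For $\lambda$ just below $\lambda_0$, the only optimal policy of the quotient is therefore $\sigma$. Its true loss is at least $\lambda+Dw(s,a)$.

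For $\lambda$ just above $\lambda_0$, the policy $\sigma$ is not optimal in the quotient, and the penalized actions remain suboptimal by continuity. So the only optimal policy is the policy $\tau$ which plays $a$ at $z$ and $a_0$ elsewhere. Under $T$ the class of $s$ is never revisited, so its true loss is at least $V_\sigma(s)-V_\tau(s)=-\lambda-Dw(s,a)$. Letting $\lambda\to\lambda_0$ from each side proves (7).

*Step 2: we use the nonnegativity of $\bar T$.* Let $O$ consist of the outcomes and $o$, and let $\bar P_O$ be the $O\times O$ block of $\bar P_\sigma$. For each outcome $\omega$, define $m_\omega=(I-\gamma\bar P_O)^{-1}\mathbf 1_\omega$ on $O$ and $m_\omega=0$ on the rest of $Z$. Then $m_\omega\ge0$ and $\sum_\omega m_\omega\le H$. Put

$$w_\omega=(I-\gamma\bar P_\sigma)m_\omega,\qquad g_\omega=Nw_\omega.$$

We have $w_\omega=\mathbf 1_\omega$ on $O$, and $\sum_\omega|w_\omega|\le H$ everywhere. Hence $g_\omega=H\mathbf 1_\omega$ on $O$, and $\sum_\omega|g_\omega|\le H^2$ everywhere. For $z\notin O$,

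$$w_\omega(z)-\bar Dw_\omega(z,a)=\bar Bm_\omega(z,a)=-\gamma\bar Tm_\omega(z,a)\le0.$$

Apply (5) and (7) to $\sum_{\omega\in Y}w_\omega$. For every set $Y$ of outcomes, transient state $s$ and action $a$,

$$\sum_{\omega\in Y}Bg_\omega(s,a)\le e,\qquad\text{where }e=4H^2\eta.\tag{8}$$

*Step 3: we compare equivalent words.* Put $v_\omega(s)=Hu_\omega(s)$, except that $v_\omega(s)=0$ when $\omega$ is $s$ padded to length $n$ with $a_0$. We claim that $g_\omega+v_\omega$ is constant on each class of words. At length $n$ it equals $w_\omega(\rho(s))$. At length $t<n$,

$$g_\omega(s)=w_\omega(\rho(s))+\gamma HT(s,a_0,\omega)+\frac{g_\omega(sa_0)}b,$$

$$v_\omega(s)=\frac{\gamma H}{2k_t}\mathbf 1[s\prec\omega,\ \omega_{t+1}\ne a_0]+\frac{v_\omega(sa_0)}b.$$

Adding gives

$$(g_\omega+v_\omega)(s)=w_\omega(\rho(s))+\frac{\gamma H}{2k_t}\mathbf 1[\omega\in\Omega(s),\ \omega_{t+1}\ne a_0]+\frac{(g_\omega+v_\omega)(sa_0)}b.$$

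The claim follows by backward induction.

*Step 4: we sum over a tree.* Let $\varphi(s)=\sum_{\omega\in\Omega(s)}g_\omega(s)$. For $s$ of length $t<n$, let $Y_a=\{\omega\in\Omega(s):\omega_{t+1}=a\}$, and let $a'$ be $a$ with its hidden bit flipped. The sets $Y_a$ partition $\Omega(s)$, and $\Omega(sa)=Y_a\cup Y_{a'}$.

For $\omega\in Y_a$ we have $T(s,a,\omega)=0$ and $v_\omega(sa')=0$. Step 3 then gives $g_\omega(sa')=g_\omega(sa)+v_\omega(sa)$, so

$$Bg_\omega(s,a)=g_\omega(s)-\frac{g_\omega(sa)}b=g_\omega(s)-\frac{g_\omega(sa)+g_\omega(sa')-v_\omega(sa)}{2b}.$$

Apply (8) to each $Y_a$ and add:

$$\varphi(s)\le2be+\frac1{2b}\sum_a\varphi(sa)-\frac1{2b}\sum_a\sum_{\omega\in Y_a}v_\omega(sa).$$

The subtracted term is nonnegative. At the empty word it equals $\frac{\gamma H}{2k_1}((2b)^{n-1}-1)\ge\gamma H/8$. At length $n$ we have $Bg_\omega(s,a)=g_\omega(s)$, so (8) gives $\varphi(s)\le e$. By induction, in every tree,

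$$\varphi(\text{empty word})\le(2bn+1)e-\gamma H/8.$$

*Step 5: we sum over the trees.* Apply (8) at $(h,a)$ to the outcomes of tree $a$, and add over $a$:

$$-H^2\le\sum_\omega g_\omega(h)\le2b\left((2bn+2)e-\gamma^2H/8\right).$$

The choice of $b$ gives $H^2/(2b)\le\gamma^2H/16$. Hence $(2bn+2)e\ge\gamma^2H/16$, and

$$\eta\ge\frac{\gamma^2}{128H(bn+1)}>\frac{\gamma^2}{256Hbn}.$$

The last inequality is strict, so some reward has the stated property. ∎

**Proof of Theorem 5:** Put $\zeta=\eta/(32H^3)$ and $\xi=\eta/(8H)$. Let $\hat p_{z,a}$ be the empirical law of the final class. Hoeffding's inequality and a union bound over subsets of $Z$ give

$$\Pr(\|\hat p_{z,a}-p_{z,a}\|_1>\zeta)\le2^m\exp(-k\zeta^2/2).$$

For the stated $k$, all these errors are at most $\zeta$ with probability at least $1-\kappa$. Assume this event. Build the canonical quotient $K$ with $\hat p$ in place of $p$. It has $\|K\|\le4H$ and error at most $\varepsilon=2\delta+4H\zeta$. By Theorem 3,

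$$4H^2\varepsilon+4H\xi=8H^2\delta+\eta\le144H^3L+\eta.$$

Suppose first that $\varepsilon\le1/(2H)$. By Lemma 2 it suffices to find $w$ with $\|\Phi_1(w)\|\le\xi$. Let $\beta=2\log(2|\mathcal A|)/\xi$ and

$$\Psi(w)(z)=\frac1\beta\log\Big(\frac1{|\mathcal A|}\sum_a\exp\big(\beta(R-Kw)(z,a)\big)\Big).$$

Then $\|\Psi(w)-\Phi_1(w)\|\le\xi/2$ and $\|\Psi(0)\|\le1$. The Jacobian of $\Psi$ is $-M$, where row $z$ of $M$ is a convex combination of the rows $K(z,a)$. By Lemma 1, $M$ is invertible and $\|M^{-1}\|\le2H$.

Suppose $r=\|\Psi(w)\|\le1$, and put $u=M^{-1}\Psi(w)$. Then $\|Ku\|\le8H^2r$. The second derivative of each coordinate of $\Psi$ along $u$ is $\beta$ times a variance of $Ku(z,\cdot)$, so it is at most $64\beta H^4r^2$. With $t=1/(64\beta H^4)$, Taylor's theorem gives

$$\|\Psi(w+tu)\|\le(1-t)r+32\beta H^4t^2r^2\le(1-t/2)r.$$

Starting from $w=0$, we reach $\|\Psi(w)\|\le\xi/2$ within $\lceil(2/t)\log(2/\xi)\rceil$ steps. Each step solves one $m\times m$ linear system.

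The algorithm returns a maximizing rule after this many steps, or an arbitrary rule if it meets a singular matrix. If $\varepsilon>1/(2H)$, any output has loss at most $2H<4H^2\varepsilon$, so the guarantee holds in that case too. ∎
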